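\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vep}{\varepsilon}
\newcommand{\pen}{\operatorname{pen}}
\allowdisplaybreaks

\title{A Fourth-Power Law for Nonparametric Regression with\\ Normal Measurement Error and Unlabeled Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a bounded regression function whose $d$-dimensional covariate carries normal error of known variance, this paper determines the best attainable accuracy when the contaminated covariate is recorded on $N$ subjects and the response on $n\le N$ of them. The distribution of the true covariate, called the design, is arbitrary, and the loss is the squared error integrated under the design over a fixed ball. For every smoothness class defined by a rate of uniform approximation by band-limited functions, the minimax risk is found up to powers of $\log n$. For classes ranging from H\"older functions to functions analytic in a strip, it is found up to a constant factor, and its order depends on the sample sizes only through $\min(n,N^{1/4})$. In the worst case, therefore, $n^4$ contaminated covariates are as good as knowing the design. For the analytic classes the exponent four cannot be lowered. All these rates are attained by one extrapolation estimator, which needs no simulation, no extrapolation function and no knowledge of the smoothness. Pointwise risk bounds are also obtained for univariate design densities with prescribed smoothness and a polynomial lower bound on the tails.
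\end{abstract}

\section{Introduction}\label{sec1}

The simulation extrapolation (SIMEX) method of Cook and Stefanski (1994) is one of the most widely used corrections for covariate measurement error. To fix ideas, suppose that $Y=g(X)+\vep$, and that in place of $X$ one observes $Z=X+U$, where $U$ is normal with known variance $\sigma_u^2$. SIMEX adds artificial errors of variance $\lambda\sigma_u^2$ to the data, recomputes a naive estimator for several $\lambda\ge0$, and extrapolates the results to $\lambda=-1$. Carroll et al.\ (1999) and Staudenmayer and Ruppert (2004) applied it to local polynomial smoothers. Song et al.\ (2021) removed the simulation by averaging the kernel-weighted least squares criterion over the artificial errors. Their extrapolation (EX) estimator solves a linear system whose entries are explicit in $\lambda$.

Two features of that system are our starting point. First, as Song et al.\ (2021) point out, $\lambda=-1$ cannot be substituted once the bandwidth is below $\sigma_u$, so an unknown extrapolation function must still be approximated. Second, the matrix of the system does not involve the responses. It can be computed from subjects on whom only $Z$ is recorded. Such unlabeled subjects are plentiful when, for example, $Z$ comes from a dietary questionnaire and $Y$ from a laboratory assay. This raises a basic question. Is the accuracy of nonparametric regression with measurement error limited by the responses, or by what is known about the distribution of $X$, the design?

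Without measurement error the design plays a minor part. For H\"older classes and bounded covariates, the rate that is optimal for a known uniform design can be attained, up to at most a logarithm, for every design (Gy\"orfi et al., 2002). Unlabeled data need further assumptions to improve the rate (Lafferty and Wasserman, 2007). With normal errors, Fan and Truong (1993) showed that the optimal squared error is of order $(\log n)^{-s}$ when both $g$ and a positive design density have $s$ derivatives. Comte and Taupin (2007) constructed an adaptive ratio estimator that also covers infinitely smooth functions. Its rate is the slower of the rates for its numerator and its denominator, and they left its optimality open for such functions, and whenever $g$ is smoother than the density. Delaigle et al.\ (2009) constructed local polynomial estimators whose leading bias adapts to the design. More recent work includes Zhou et al.\ (2019) on Gaussian process priors, and Guha Niyogi and Dey (2026), who obtain logarithmic rates for H\"older functions with weights that do not use the design. The problem is also an inverse problem with an estimated operator, as in Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008). For the mildly ill-posed operators and Sobolev classes treated there, an operator observed as precisely as the data is as good as a known one. We are not aware of a published minimax theory for normal measurement error that allows unlabeled covariates or arbitrary designs.

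In this paper we give such a theory, for bounded $g$, any fixed dimension, and squared error integrated under the design over a ball. Let $A(u)$ be the accuracy with which $g$ can be uniformly approximated using frequencies up to $u$. With $N$ contaminated covariates and $n\le N$ responses, we show that the minimax risk over all designs equals, up to powers of $\log n$,
\begin{equation}\label{eq:Psi}
\Psi(n,N)=\sup_{u\ge0}\ \min\left\{A^2(u),\ \ \frac{A(u)\,e^{\sigma_u^2u^2/2}}{\sqrt n}+\frac{A^2(u)\,e^{2\sigma_u^2u^2}}{\sqrt N}\right\}.
\end{equation}
A known design corresponds to $N=\infty$. If $A(u+1)/A(u)$ is bounded away from zero, the risk has the exact order $A^2\big(\sigma_u^{-1}\sqrt{\log\min(n,N^{1/4})}\big)$. For these classes a study of $N$ subjects loses only a constant factor in worst-case risk if the response is measured on just $N^{1/4}$ of them. For functions analytic in a strip, the risk without unlabeled subjects is of the order of the square root of the risk with a known design, and $n^{4-o(1)}$ covariates are needed to close the gap. For some classes of entire functions the gap is a power of $n$. The lower bounds hold even when $\vep$ is normal and independent of $X$. The upper bounds are attained by an EX estimator whose bandwidth is kept \emph{above} $\sigma_u$ while its polynomial degree grows, so that $\lambda=-1$ can be substituted exactly.

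Several ingredients are known. A criterion evaluated at $\lambda=-1$ is a corrected criterion in the sense of Stefanski (1989) and Nakamura (1990), a connection made by Stefanski and Cook (1995). Corrected least squares for polynomials of fixed degree was studied by Cheng and Schneeweiss (1998). Butucea and Taupin (2008) used smooth weights to make parametric criteria correctable, and Loustau (2013) studied the minimization of deconvolved empirical risks. High-frequency perturbations of a heavy-tailed density are the standard route to lower bounds in deconvolution (Fan, 1991; Butucea and Tsybakov, 2008). The new steps are the calibration of two penalties by Mehler's formula, and a pair of models in which a change in $g$ at frequency $u$ is visible in the data only at frequency $2u$.

\section{Motivating Examples}\label{sec2}

The two one-parameter examples in this section show where the fourth power comes from. In both, $X$ is univariate and $Z(\lambda)=Z+\sqrt\lambda V$, with $V\sim N(0,\sigma_u^2)$ independent of the data. We average the least squares criterion over $V$ and then set $\lambda=-1$.

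\subsection{A straight line}

If $g(t)=\beta t$, the minimizer is $\hat T/\hat S$, where
\[
\hat T=\frac1n\sum_{i=1}^nY_iZ_i,\qquad \hat S=\frac1N\sum_{i=1}^NZ_i^2-\sigma_u^2 .
\]
The denominator uses all $N$ covariates. Under the usual moment conditions, however, its error is already of the same order as that of the numerator when $N=n$. Unlabeled subjects can change only the constant.

\subsection{A single sinusoid}

If $g(t)=\beta\cos ut$ with $u$ known, the identity $2\cos^2ut=1+\cos2ut$ gives
\[
\hat T=\frac{e^{\sigma_u^2u^2/2}}{n}\sum_{i=1}^nY_i\cos uZ_i,\qquad
\hat S=\frac12+\frac{e^{2\sigma_u^2u^2}}{2N}\sum_{i=1}^N\cos 2uZ_i .
\]
The numerator becomes stable when $n$ exceeds $e^{\sigma_u^2u^2}$. The denominator involves twice the frequency, and becomes stable only when $N$ exceeds $e^{4\sigma_u^2u^2}$. This might be a defect of least squares that another method could avoid. Section \ref{sec4} shows that, over the smoothness classes considered there, no method avoids it.

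\section{Extrapolation Estimation Procedure via Local Polynomial Smoother}\label{sec3}

Consider the model
\begin{equation}\label{eq:model}
Y=g(X)+\vep,\qquad Z=X+U,\qquad E(\vep\,|\,X)=0,
\end{equation}
where $X\in\R^d$ has distribution $P$, and $U\sim N(0,\sigma_u^2I_d)$ is independent of $(X,Y)$, with $\sigma_u>0$ known. From $N$ independent copies we observe $Z_1,\ldots,Z_N$ and $Y_1,\ldots,Y_n$. The aim is to estimate $g$ on a fixed ball $I$, whose center we take as the origin.

Let $K(t)=\exp(-|t|^2/2h^2)$ be the normal kernel, and let $V\sim N(0,\sigma_u^2I_d)$. For a polynomial $p$ and $\lambda\ge0$, denote $[pK]_\lambda(z)=E(pK)(z+\sqrt\lambda V)$. With $r=h^2/(h^2+\lambda\sigma_u^2)$, a direct calculation (see the Appendix) gives
\begin{equation}\label{eq:closed}
[pK]_\lambda(z)=r^{d/2}\exp\left(-\frac{r|z|^2}{2h^2}\right)E\,p\big(rz+\sqrt{r\lambda}\,V\big).
\end{equation}
For $d=1$ and degree at most two, these are formulas (3.3)--(3.5) of Song et al.\ (2021). The last expectation is a polynomial in $rz$ and $r\lambda$. Hence, if $h>\sigma_u$, the right side is defined at $\lambda=-1$, and there
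\begin{equation}\label{eq:unbiased}
E\big\{[pK]_{-1}(Z)\,\big|\,X,Y\big\}=p(X)K(X).
\end{equation}
We therefore take a large bandwidth, and obtain resolution from the degree $k$. Put
\[
\ell=\log n,\qquad h^2=\sigma_u^2\ell,\qquad k=\lceil5\ell^2\rceil ,
\]
and assume $\ell\ge4$. Let $H_0,H_1,\ldots$ be the Hermite polynomials, orthonormal for $N(0,1)$. For a multi-index $j$ of order $|j|=j_1+\cdots+j_d$, let $e_j(t)=\prod_{i=1}^dH_{j_i}(t_i/h)$. For $\beta=(\beta_j)_{|j|\le k}$ define $p_\beta=\sum_j\beta_je_j$ and
\begin{equation}\label{eq:pen}
J_m^2(\beta)=\sum_j\Big(1+\frac m{\ell-2}\Big)^{|j|}\beta_j^2\quad(m=1,2),\qquad
\pen(\beta)=\ell^{3d}\left\{\frac{J_1(\beta)}{\sqrt n}+\frac{J_2^2(\beta)}{\sqrt N}\right\}.
\end{equation}

\medskip\hrule\medskip
\noindent{\bf Penalized EX Algorithm of the Local Polynomial Smoother}
\begin{enumerate}
\item[(1)] For $|j|,|j'|\le k$, use \eqref{eq:closed} to compute
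\[
\hat S_{jj'}=\frac1N\sum_{i=1}^N[e_je_{j'}K]_{-1}(Z_i),\qquad
\hat T_j=\frac1n\sum_{i=1}^nY_i\,1\{|Y_i|\le\sqrt n\}\,[e_jK]_{-1}(Z_i).
\]
\item[(2)] Let $\hat\beta$ minimize $\beta^T\hat S\beta-2\hat T^T\beta+\pen(\beta)$. If the quadratic form $\beta^T\hat S\beta+\ell^{3d}N^{-1/2}J_2^2(\beta)$ is not positive definite, set $\hat\beta=0$ instead.
\item[(3)] The estimator $\hat g$ is $p_{\hat\beta}$ truncated to $[-1,1]$.
\end{enumerate}
\hrule\medskip

Step (2) is a strictly convex problem in $O(\log^{2d}n)$ variables, and one fit serves the whole of $I$. All tuning constants are determined by $n$, $N$, $d$ and $\sigma_u$.

\section{Minimax Theory of the Penalized EX Algorithm}\label{sec4}

In this section we bound the risk of $\hat g$ and show that no estimator does substantially better. Let $\cB_u$ be the space of bounded continuous real functions on $\R^d$ whose distributional Fourier transform is supported in $\{|\omega|\le u\}$. A \emph{profile} is a continuous nonincreasing function $A:[0,\infty)\to(0,1]$ with $A(0)=1$ and $A(u)\to0$ as $u\to\infty$. We use the following conditions.
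\begin{itemize}
\item[] C1. $\|g\|_\infty\le1$ and $E\vep^2\le1$.
\item[] C2. For each $u>0$ there is $g_u\in\cB_u$ with $\|g-g_u\|_\infty\le A(u)$.
\end{itemize}
Other known bounds reduce to C1 by rescaling $Y$. There is no condition on $P$.

Denote by $\cG(A)$ the class of functions with $\|g\|_\infty\le1$ that satisfy C2. Up to a constant multiple, bounded H\"older functions of order $s$ belong to the class with $A(u)=(1+u)^{-s}$. Likewise, for $d=1$, functions that are bounded and analytic in the strip $|\operatorname{Im}t|<\alpha$ belong to the class with $A(u)=e^{-\alpha u}$ (Achieser, 1956; Nikol'skii, 1975). The profile $e^{-\gamma\sigma_u^2u^2/2}$ covers convolutions of the $N(0,\gamma\sigma_u^2I_d)$ density with functions whose Fourier transform is integrable.

The first result holds for every design and needs no smoothness.

\begin{thm}\label{thm:oracle}
Under condition C1, for $n_0(d)\le n\le N<\infty$, with probability at least $1-4/n$,
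\[
\int(\hat g-g)^2K\,dP\le\inf_\beta\left\{\int(p_\beta-g)^2K\,dP+2\pen(\beta)\right\}.
\]
\end{thm}

To state the main theorem, denote the minimax risks for an unknown and for a known design by
\[
R(n,N)=\inf_{\tilde g}\sup_P\sup_{g,\vep}E\int_I(\tilde g-g)^2dP,\qquad
R(n,\infty)=\sup_P\inf_{\tilde g}\sup_{g,\vep}E\int_I(\tilde g-g)^2dP .
\]
Here $P$ ranges over all distributions, $(g,\vep)$ is subject to C1 and C2, and $\tilde g$ may be randomized. In $R(n,\infty)$ the estimator uses $P$ and the $n$ labeled pairs. Since unlabeled covariates can be simulated from a known $P$, we have $R(n,\infty)\le R(n,N)$.

Below, $c$, $C$ and $n_0$ are positive constants that may depend on $d$, $\sigma_u$, $I$ and the classes, but not on $n$ or $N$. We write $\asymp$ for equality up to such constants, and $\approx$ for equality up to such constants and fixed powers of $\log n$.

\begin{thm}\label{thm:main}
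For every profile $A$ and all $n_0\le n\le N\le\infty$, with $\Psi$ defined in \eqref{eq:Psi},
\[
c\,(\log n)^{-1/2}\,\Psi(n,N)\le R(n,N)\le C(\log n)^{5d}\,\Psi(n,N).
\]
For finite $N$ the upper bound is attained by $\hat g$, which does not depend on $A$. The lower bound remains true if $\vep$ is known to be $N(0,1)$ and independent of $X$.
\end{thm}

The next theorem contains the fourth-power law.

\begin{thm}\label{thm:law}
Let $n_0\le n\le N\le\infty$.
\begin{enumerate}
\item[(i)] For every profile, $R(n,n^4)\approx R(n,\infty)$.
\item[(ii)] If $\inf_{u\ge0}A(u+1)/A(u)>0$, then
\[
R(n,N)\asymp A^2\Big(\sigma_u^{-1}\sqrt{\log\min(n,N^{1/4})}\Big),
\]
and for finite $N$ this order is attained by $\hat g$.
\item[(iii)] If $A(u)=e^{-\gamma\sigma_u^2u^2/2}$ with $\gamma>0$, then
\[
R(n,N)\approx n^{-\min\{\gamma/(1+\gamma),\,1/2\}}+N^{-\min\{\gamma/4,\,1/2\}} .
\]
\end{enumerate}
\end{thm}

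Under the condition of part (ii), $R(\lceil N^{1/4}\rceil,N)\asymp R(N,N)$. For the H\"older profile the order is $(\log n)^{-s}$ for every $N$. This is the rate of Fan and Truong (1993), now with no condition on the design, and unlabeled covariates affect only its constant. For $A(u)=e^{-\alpha u}$, on the other hand,
\[
R(n,n)\asymp e^{-\alpha\sqrt{\log n}/\sigma_u},\qquad R(n,\infty)\asymp e^{-2\alpha\sqrt{\log n}/\sigma_u},
\]
and $R(n,N)=O(R(n,\infty))$ holds if and only if $\log N\ge4\log n-O(\sqrt{\log n})$.

The lower bounds use only the functions $A(u)\cos(ut_1-\theta)$. They therefore apply to every subclass that contains a fixed multiple of these functions, such as a H\"older ball or a ball of bounded analytic functions.

\section{Smooth Design Densities}\label{sec5}

The least favorable designs for Theorem \ref{thm:main} are discrete. In this section we show that the fourth-power law persists for positive smooth densities and pointwise loss, and we find how far smoothness of the density can replace unlabeled data. Let $d=1$, let $B:[0,\infty)\to(0,1]$ be nonincreasing, and write $f^*(\omega)=\int e^{i\omega t}f(t)dt$. We add one condition.
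\begin{itemize}
\item[] C3. $X$ has a density $f$ with $f(t)\ge c_0(1+|t|)^{-m_0}$ and $|f^*(\omega)|\le C_0B(|\omega|)$ for all $t$ and $\omega$.
\end{itemize}
Here $m_0\ge2$ is fixed, $c_0>0$ is sufficiently small, and $C_0$ is sufficiently large, depending on $B$ and $\sigma_u$. The choice $B\equiv1$ imposes no smoothness. Define $R_0(n,N)$ as $R(n,N)$ was defined, but with loss $(\tilde g(0)-g(0))^2$ and with the design restricted by C3. Denote
\begin{gather*}
D(\omega)=\min\big\{B(\omega),\,N^{-1/2}e^{\sigma_u^2\omega^2/2}\big\},\qquad
\Phi_1(n)=\sup_{v\ge0}\min\big\{A(v),\,n^{-1/2}e^{\sigma_u^2v^2/2}\big\},\\
\Phi_2(N)=\sup_{u,v\ge0}\min\big\{A(v),\,A(u)D(u+v)\big\},\qquad \Phi(n,N)=\max\{\Phi_1(n),\Phi_2(N)\}.
\end{gather*}

\begin{thm}\label{thm:smooth}
Under conditions C1--C3, for $n_0\le n\le N\le\infty$ and $L=e^{12\sqrt{\log n}}$,
\[
c\,\Phi^2(Ln,LN)\le R_0(n,N)\le C(\log n)^C\,\Phi^2(n,N).
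\]
\end{thm}

The estimator for this theorem uses $A$ and $B$. The lower bound uses binary responses, so, unlike that of Theorem \ref{thm:main}, it is not asserted for regression errors independent of $X$. The factor $L$ does not affect the following rates.

\begin{cor}\label{cor:smooth}
Under conditions C1--C3, the following hold for $n_0\le n\le N\le\infty$.
\begin{enumerate}
\item[(i)] If $A(u)=e^{-\alpha u}$ and $B(\omega)=e^{-\alpha'\omega}$, with $\alpha>0$ and $0\le\alpha'\le\alpha$, then
\[
R_0(n,N)\approx\exp\Big(-\sigma_u^{-1}\min\big\{2\alpha\sqrt{\log n},\ (\alpha+\alpha')\sqrt{\log N}\big\}\Big).
\]
The formula with $\alpha'=0$ also holds when $B(\omega)=(1+\omega)^{-s}$, for any $s>0$.
\item[(ii)] If $A(u)=e^{-\gamma\sigma_u^2u^2/2}$ and $B(\omega)=e^{-\gamma'\sigma_u^2\omega^2/2}$, with $\gamma>0$ and $0\le\gamma'\le\gamma$, then
\[
R_0(n,N)=n^{o(1)}\max\big\{n^{-\gamma/(1+\gamma)},N^{-\mu}\big\},\qquad
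\mu=\begin{cases}1-1/\gamma,&\gamma'\le\gamma-2,\\[2pt] \dfrac{(\gamma+\gamma')^2}{4\gamma(1+\gamma')},&\gamma'\ge\gamma-2.\end{cases}
\]
\end{enumerate}
\end{cor}

By part (i), no finite number of derivatives of the density lowers the exponent four. An analytic density lowers it to $4\alpha^2/(\alpha+\alpha')^2$, which equals one only when the density is as smooth as $g$. With $N=n$, the corollary answers the analogue, for our classes and model, of the optimality question of Comte and Taupin (2007).

\section{Numerical Illustration}\label{sec6}

Table \ref{tab1} evaluates Theorem \ref{thm:law}(iii) for several values of $\gamma$. The entries are exact exponents, not simulation results. At $\gamma=1$, for instance, the risk is $n^{-1/4}$ without unlabeled subjects and $n^{-1/2}$ with $n^2$ of them, up to logarithms. The last row tends to four as $\gamma\to0$.

\begin{table}[h]
\centering
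\caption{Exponents for $A(u)=e^{-\gamma\sigma_u^2u^2/2}$}\label{tab1}
\medskip
\begin{tabular}{lccccc}
\toprule
$\gamma$ & $1/4$ & $1/2$ & $1$ & $3/2$ & $\ge2$\\
\midrule
$a$ such that $R(n,n)\approx n^{-a}$ & $1/16$ & $1/8$ & $1/4$ & $3/8$ & $1/2$\\
$a$ such that $R(n,\infty)\approx n^{-a}$ & $1/5$ & $1/3$ & $1/2$ & $1/2$ & $1/2$\\
least $b\ge1$ with $R(n,\lceil n^b\rceil)\approx R(n,\infty)$ & $16/5$ & $8/3$ & $2$ & $4/3$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec7}

The restriction $h>\sigma_u$ met by the EX method does not prevent consistent or optimal estimation, provided the degree is allowed to grow. What limits the accuracy in the worst case is often the matrix $\hat S$, which requires the design at twice the frequencies used for $g$, and this limitation is shared by all estimators.

Our results are worst-case statements, and the least favorable designs have polynomial tails. We have not determined the rates, or the exponent that replaces four, when the design is known to have bounded support or normal tails. The logarithmic factors in \eqref{eq:pen} were chosen to simplify the proofs, and we make no claim about performance in small samples.

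\subsection{On adaptation}

The estimator of Section \ref{sec3} adapts to $A$. In the setting of Section \ref{sec5}, adaptation to both $A$ and $B$ is impossible. Take $N=n$. By Corollary \ref{cor:smooth}(i), the two classes
\[
\big(A(u),B(\omega)\big)=(e^{-\alpha u},e^{-\alpha\omega})\qquad\text{and}\qquad\big(A(u),B(\omega)\big)=(e^{-2\alpha u},1)
\]
both have minimax risk $\approx e^{-2\alpha\sqrt{\log n}/\sigma_u}$.

\begin{thm}\label{thm:adapt}
For $N=n\ge n_0$, every estimator of $g(0)$ has maximal mean squared error at least $c\exp\{-4\alpha\sqrt{\log n}/(3\sigma_u)\}$ over the union of these two classes.
\end{thm}

\section{Appendix}\label{sec8}

After dividing $X$ and $Z$ by $\sigma_u$, we may assume that $\sigma_u=1$, so that $h^2=\ell$. We write $\phi$ for the standard normal density and $\varphi^*(\omega)=\int e^{i\omega^Tt}\varphi(t)dt$. The representation
\begin{equation}\label{eq:fourier}
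[pK]_\lambda(z)=(2\pi)^{-d}\int e^{-i\omega^Tz}e^{-\lambda|\omega|^2/2}(pK)^*(\omega)\,d\omega,\qquad\lambda>-h^2,
\end{equation}
is verified at the end of this section. We also use four standard facts.

\begin{itemize}
\item[(F1)] Every $F\in\cB_u$ extends to an entire function with $|F(t+iy)|\le\|F\|_\infty e^{u|y|}$, and satisfies Bernstein's inequality $\|\partial_iF\|_\infty\le u\|F\|_\infty$ (Nikol'skii, 1975, Chapter 3).
\item[(F2)] Mehler's formula: for $0<\rho<1$, pointwise and in $L_2(\phi\otimes\phi)$,
\[
M_\rho(s,t):=\sum_{j\ge0}\rho^jH_j(s)H_j(t)=\frac1{\sqrt{1-\rho^2}}\exp\left\{\frac{2\rho st-\rho^2(s^2+t^2)}{2(1-\rho^2)}\right\}.
\]
\item[(F3)] Let $\xi_1,\ldots,\xi_m$ be i.i.d.\ in a Hilbert space, with $\|\xi_1\|\le a$ and $E\|\xi_1\|^2\le b^2$. With probability at least $1-2e^{-t}$, their average is within $C(b\sqrt{t/m}+at/m)$ of $E\xi_1$, where $C$ is absolute (Pinelis, 1994, Theorem 3.4).
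\item[(F4)] Suppose that the data are a function of $m$ i.i.d.\ observations, whose laws under two models have $\chi^2$ divergence at most $1/m$. If the two losses sum to at least $\Delta$ for every value of the estimator, then the larger of the two risks is at least $\Delta/(4e)$. This is Le Cam's two-point bound; see Tsybakov (2009, Lemmas 2.6 and 2.7).
\end{itemize}

The first two lemmas explain the choice of penalty. Put $\rho_m=\{1+m/(\ell-2)\}^{-1}$ for $m=1,2$.

\begin{lem}\label{lem:features}
For every $z\in\R^d$,
\[
\sum_j\rho_1^{|j|}\,[e_jK]_{-1}^2(z)\le\ell^{2d},\qquad
\sum_{j,j'}\rho_2^{|j|+|j'|}\,[e_je_{j'}K]_{-1}^2(z)\le\ell^{3d}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:features}]
First let $d=1$. Since $(e_jK)^*(\omega)=\sqrt{2\pi\ell}\,e^{-\ell\omega^2/2}(ih\omega)^j/\sqrt{j!}$,
\[
\sum_j\rho^j|(e_jK)^*(\omega)|^2=2\pi\ell\,e^{-\ell(1-\rho)\omega^2}.
\]
By (F2), $(1-\rho^2)M_\rho^2(s,t)\phi(s)\phi(t)$ is the centered bivariate normal density under which $(s-t)/\sqrt2$ and $(s+t)/\sqrt2$ are independent, with variances $(1-\rho)/(1+\rho)$ and $(1+\rho)/(1-\rho)$. Therefore
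\begin{align*}
\sum_{j,j'}\rho^{j+j'}|(e_je_{j'}K)^*(\omega)|^2
&=2\pi\ell\iint M_\rho^2(s,t)e^{ih\omega(s-t)}\phi(s)\phi(t)\,ds\,dt\\
&=\frac{2\pi\ell}{1-\rho^2}\exp\Big(-\ell\,\frac{1-\rho}{1+\rho}\,\omega^2\Big).
\end{align*}
For general $d$, both sums factor over the coordinates. The parameters satisfy
\[
\ell(1-\rho_1)=\ell\,\frac{1-\rho_2}{1+\rho_2}=1+\frac1{\ell-1},\qquad\frac1{1-\rho_2^2}\le\ell .
\]
By \eqref{eq:fourier} and Minkowski's inequality, the square root of the first sum in the lemma is at most
\[
(2\pi)^{-d}(2\pi\ell)^{d/2}\int e^{-|\omega|^2/\{2(\ell-1)\}}d\omega\le\ell^d .
\]
For the second sum there is an additional factor of at most $\ell^{d/2}$.
\end{proof}

For a bounded function $F$, let $\beta_j(F)=E\{F(hV)e_j(hV)\}$ with $V\sim N(0,I_d)$. Define $J_m(F)$ by \eqref{eq:pen}, with the sum taken over all $j$, and put $\Pi F=\sum_{|j|\le k}\beta_j(F)e_j$.

\begin{lem}\label{lem:hermite}
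If $F\in\cB_u$, $u\le\sqrt\ell$ and $n\ge n_0(d)$, then
\[
J_m(F)\le C\ell^{(d-1)/4}e^{mu^2/2}\|F\|_\infty\quad(m=1,2),\qquad
\sup_tK(t)|F(t)-\Pi F(t)|^2\le\|F\|_\infty^2/n .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:hermite}]
Write $\beta_j=\beta_j(F)$. Let $\tau>1$ and $a=(\tau-1)\ell$. All derivatives of $F$ are bounded. Gaussian integration by parts gives $\beta_j(\partial^\nu F)=h^{-|\nu|}\sqrt{(j+\nu)!/j!}\,\beta_{j+\nu}$ for every multi-index $\nu$. Parseval's identity and the binomial theorem then give
\[
\sum_j\tau^{|j|}\beta_j^2=\sum_\nu\frac{a^{|\nu|}}{\nu!}E\{\partial^\nu F(hV)\}^2=E\big|F(hV+\sqrt a\,\zeta)\big|^2 .
\]
Here $\zeta=(V'+iV'')/\sqrt2$, with $V'$ and $V''$ independent copies of $V$. The second equality follows from Taylor's series and $E\zeta^\nu\bar\zeta^{\nu'}=\nu!\,1\{\nu=\nu'\}$. By (F1) and integration in polar coordinates,
\begin{equation}\label{eq:tau}
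\sum_j\tau^{|j|}\beta_j^2\le\|F\|_\infty^2\,Ee^{u\sqrt{2a}|V''|}\le C(1+au^2)^{(d-1)/2}e^{au^2}\|F\|_\infty^2 .
\end{equation}
For $\tau=1/\rho_m$ we have $au^2=mu^2\ell/(\ell-2)\le mu^2+8$, which proves the first claim.

By (F2), $K(t)\sum_j2^{-|j|}e_j^2(t)\le(4/3)^{d/2}$. Together with \eqref{eq:tau}, this shows that $\sum_j\beta_je_j$ converges locally uniformly, necessarily to $F$. The Cauchy--Schwarz inequality and \eqref{eq:tau} with $\tau=4$ give
\[
K|F-\Pi F|^2\le C\sum_{|j|>k}2^{|j|}\beta_j^2\le C2^{-k}\sum_j4^{|j|}\beta_j^2\le C\ell^{d-1}2^{-5\ell^2}e^{3\ell^2}\|F\|_\infty^2 .
\]
The second claim follows because $5\log2>3$.
\end{proof}

The remaining lemmas concern the lower bounds. Let $\kappa_0(t)=(1-\cos t)/(\pi t^2)$ and $\kappa(t)=\{\kappa_0(t)+\kappa_0(t-\pi)\}/2$. Then $\kappa$ is a density with $c\le(1+t^2)\kappa(t)\le C$. Its transform $\kappa^*(s)=(1-|s|)_+(1+e^{i\pi s})/2$ is Lipschitz and vanishes for $|s|\ge1$. For $0<\delta\le1$, denote
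\[
\kappa_\delta(t)=\delta\kappa(\delta t),\qquad\|v\|_\delta^2=\int\frac{|v|^2}{\kappa_\delta},\qquad
\psi_\omega(z)=\int e^{i\omega t}\kappa_\delta(t)\phi(z-t)\,dt .
\]
Constants in the next three lemmas do not depend on $\delta$, $\omega$, $u$ or $\theta$.

\begin{lem}\label{lem:invisible}
For all real $\omega$, $\|\psi_\omega\|_\delta^2\le C\exp\{-(|\omega|-2\delta)_+^2\}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:invisible}]
We have $1/\kappa_\delta(z)\le C\delta^{-1}(1+\delta^2z^2)$ and $\psi_\omega^*(s)=\kappa^*((s+\omega)/\delta)e^{-s^2/2}$. By Plancherel's theorem,
\[
\|\psi_\omega\|_\delta^2\le\frac C\delta\int\big(|\psi_\omega^*|^2+\delta^2|(\psi_\omega^*)'|^2\big)\le C\sup_{|s+\omega|\le\delta}(1+\delta^2s^2)e^{-s^2}.
\]
It remains to note that $(1+\delta^2s^2)e^{-s^2}\le e^{2\delta|s|-s^2}\le e^{1-(|s|-\delta)^2}$.
\end{proof}

For a frequency $u$ and an angle $\theta$, let $Q_\theta$ put mass $(2\pi/u)\kappa_\delta(t)$ at each point $t$ with $ut\equiv\theta\pmod{2\pi}$. Let $q_\theta$ be the density of its convolution with $N(0,1)$. Let $I_1$ be the intersection of $I$ with the first coordinate axis, and put $u_0=\max(2,4\pi/|I_1|)$.

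\begin{lem}\label{lem:comb}
For $u\ge u_0$, $Q_\theta$ is a probability measure, $Q_\theta(I_1)\ge c\delta$, $q_\theta\ge c\kappa_\delta$, and
\[
q_\theta=\sum_{m\in\mathbb Z}e^{-im\theta}\psi_{mu},\qquad
\sum_{|m|\ge r}\|\psi_{mu}\|_\delta\le Ce^{-(ru-2\delta)^2/2}\quad(r=1,2).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:comb}]
Poisson's summation formula states that
\[
\frac{2\pi}u\sum_{t:\,ut\equiv\theta}\varphi(t)=\sum_{m\in\mathbb Z}e^{-im\theta}\varphi^*(mu).
\]
With $\varphi=\kappa_\delta$ it gives total mass one. With $\varphi(t)=\kappa_\delta(t)\phi(z-t)$ it gives the series for $q_\theta$. In both cases $\varphi$ is continuous, and $\varphi$ and $\varphi^*$ decay at least quadratically, so the formula applies.

The interval $I_1$ contains at least $|I_1|u/(4\pi)$ atoms, and $\kappa_\delta\ge c\delta$ on it. The interval $[z-\pi,z+\pi]$ contains at least $u/2$ atoms, and $\kappa_\delta(t)\phi(z-t)\ge c\kappa_\delta(z)$ on it. This proves the two lower bounds. The last inequality follows from Lemma \ref{lem:invisible}, since $u\ge2\ge2\delta$.
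\end{proof}

The next lemma is the core of the lower bound.

\begin{lem}\label{lem:pairs}
For $u\ge u_0$, $0<\delta\le1$ and $n\le N\le\infty$,
\[
R(n,N)\ge c\,\delta\min\left\{A^2(u),\ \frac{A(u)e^{(u-2\delta)^2/2}}{\sqrt n}+\frac{A^2(u)e^{2(u-\delta)^2}}{\sqrt N}\right\},
\]
even if $\vep$ is $N(0,1)$ and independent of $X$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
We place $X$ on the first coordinate axis and let $g$ depend on $t_1$ only. The other coordinates of $Z$ are then uninformative, so we may take $d=1$. Put $b=A(u)$. Each function $b\cos(ut-\theta)$ is in $\cG(A)$: it serves as its own approximant at frequencies $v\ge u$, and zero serves at $v<u$. Let $0<\nu\le1/2$. Subscripts of $Q$ and $q$ are given in degrees.

\emph{First pair.} Take the common design $(1-\nu)Q_{90}+\nu(Q_0+Q_{180})/2$ and the functions $\pm b\cos ut$. The two densities of $(Y,Z)$ differ by
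\[
\frac\nu2\{\phi(y-b)-\phi(y+b)\}\{q_0(z)-q_{180}(z)\},
\]
and each is at least $\phi(y)q_{90}(z)/2\ge c\phi(y)\kappa_\delta(z)$. The term $m=0$ cancels in $q_0-q_{180}$, and $\int\{\phi(y-b)-\phi(y+b)\}^2/\phi(y)\,dy=4\sinh(b^2)\le Cb^2$. By Lemma \ref{lem:comb},
\[
\chi^2\le C\nu^2b^2e^{-(u-2\delta)^2}.
\]
This is at most $1/n$ for $\nu=c\min\{1,b^{-1}n^{-1/2}e^{(u-2\delta)^2/2}\}$. The two functions differ by $2b$ on the support of $Q_0$, so the losses sum to at least $c\delta\nu b^2$. By (F4),
\begin{equation}\label{eq:low1}
R(n,N)\ge R(n,\infty)\ge c\,\delta\min\big\{b^2,\ bn^{-1/2}e^{(u-2\delta)^2/2}\big\}.
\end{equation}

\emph{Second pair.} Let $N<\infty$, and take
\begin{align*}
g_1(t)&=b\cos ut,& P_1&=(1-\nu)Q_{30}+\frac\nu6\big\{(2Q_{60}+Q_{300})+(2Q_{240}+Q_{120})\big\},\\
g_2(t)&=b\cos(ut-\pi/3),& P_2&=(1-\nu)Q_{30}+\frac\nu6\big\{(2Q_{0}+Q_{120})+(2Q_{180}+Q_{300})\big\}.
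\end{align*}
In each model the regression function equals $\sqrt3\,b/2$ on the support of $Q_{30}$. It equals $b/2$ on the support of the first measure in parentheses, and $-b/2$ on that of the second. The densities of $(Y,Z)$ therefore differ by
\[
\frac\nu6\Big\{\phi\Big(y-\frac b2\Big)(2q_{60}+q_{300}-2q_0-q_{120})(z)+\phi\Big(y+\frac b2\Big)(2q_{240}+q_{120}-2q_{180}-q_{300})(z)\Big\}.
\]
Expand each $q_\theta$ by Lemma \ref{lem:comb}. In the first combination the term $m=0$ cancels. So do the terms $m=\pm1$, because
\[
2e^{i\pi/3}+e^{-i\pi/3}=2+e^{2i\pi/3}.
\]
The second combination is the first rotated by $180$ degrees, so the same terms cancel. Only the frequencies $mu$ with $|m|\ge2$ remain. Both densities are at least $c\phi(y-\sqrt3\,b/2)\kappa_\delta(z)$, and $\int\phi^2(y\pm b/2)/\phi(y-\sqrt3\,b/2)\,dy\le C$. Hence
\[
\chi^2\le C\nu^2e^{-4(u-\delta)^2},
\]
which is at most $1/N$ for $\nu=c\min\{1,N^{-1/2}e^{2(u-\delta)^2}\}$.

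Both designs are bounded below by $\nu Q_{120}/6$, and on the support of $Q_{120}$ we have $g_1=-b/2$ and $g_2=b/2$. The losses again sum to at least $c\delta\nu b^2$. The data are a function of $N$ complete pairs, so (F4) gives
\begin{equation}\label{eq:low2}
R(n,N)\ge c\,\delta\min\big\{b^2,\ b^2N^{-1/2}e^{2(u-\delta)^2}\big\}.
\end{equation}
The lemma follows by averaging \eqref{eq:low1} and \eqref{eq:low2}.
\end{proof}

\begin{lem}\label{lem:smoothpair}
Let $u,v\ge0$, $u+v\ge1$, $0<a\le1/2$ and $0<b\le1/4$. Consider the two models with $Y\in\{-1,1\}$ and
\begin{align*}
f_1(t)&=\kappa(t)\{1+a\cos(u+v)t\},& g_1(t)&=b\cos ut,\\
f_2(t)&=\kappa(t),& g_2(t)&=b\cos ut+\tfrac12ab\cos vt .
\end{align*}
Then $g_2(0)-g_1(0)=ab/2$, and the laws of $(Y,Z)$ satisfy $\chi^2\le Ca^2\exp\{-(u+v-2)_+^2\}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:smoothpair}]
The function $f_1$ is a density because $\kappa^*(u+v)=0$. In model $i$ the density of $(Y,Z)$ is the convolution of $(f_i+yg_if_i)/2$ with $\phi$. It is at least $c\kappa(z)$, since $|g_i|\le1/2$ and $f_i\ge\kappa/2$. Moreover,
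\[
f_1-f_2=a\kappa(t)\cos(u+v)t,\qquad g_1f_1-g_2f_2=\tfrac12ab\,\kappa(t)\cos(2u+v)t .
\]
The bound now follows from Lemma \ref{lem:invisible} with $\delta=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $S_{jj'}=\int e_je_{j'}K\,dP$ and $T_j=\int ge_jK\,dP$, and denote
\[
\Delta_1^2=\sum_{|j|\le k}\rho_1^{|j|}(\hat T_j-T_j)^2,\qquad
\Delta_2^2=\sum_{|j|,|j'|\le k}\rho_2^{|j|+|j'|}(\hat S_{jj'}-S_{jj'})^2 .
\]
By \eqref{eq:unbiased}, $\hat S$ is unbiased for $S$, and $\hat T$ would be unbiased for $T$ without the truncation of $Y$. Since $EY^2\le2$, Lemma \ref{lem:features} shows that truncation causes a bias of weighted norm at most $\ell^dE|Y|1\{|Y|>\sqrt n\}\le2\ell^d/\sqrt n$.

Apply (F3) with $t=\ell$, taking $a=\ell^d\sqrt n$ and $b=\sqrt2\,\ell^d$ for $\hat T$, and $a=b=\ell^{3d/2}$ for $\hat S$. For large $n$, with probability at least $1-4/n$,
\[
\Delta_1\le\frac{C\ell^{d+1}}{\sqrt n}\le\frac{\ell^{3d}}{2\sqrt n},\qquad
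\Delta_2\le\frac{C\ell^{(3d+1)/2}}{\sqrt N}\le\frac{\ell^{3d}}{2\sqrt N}.
\]
We work on this event. By the Cauchy--Schwarz inequality,
\[
|(\hat T-T)^T\beta|\le\Delta_1J_1(\beta),\qquad|\beta^T(\hat S-S)\beta|\le\Delta_2J_2^2(\beta).
\]
As $S$ is nonnegative definite, the quadratic form in step (2) is positive definite. Put $\mathcal L(\beta)=\beta^TS\beta-2T^T\beta$, and define $\hat{\mathcal L}$ in the same way from $\hat S$ and $\hat T$. Then $|\hat{\mathcal L}-\mathcal L|\le\pen$, so for every $\beta$,
\[
\mathcal L(\hat\beta)\le\hat{\mathcal L}(\hat\beta)+\pen(\hat\beta)\le\hat{\mathcal L}(\beta)+\pen(\beta)\le\mathcal L(\beta)+2\pen(\beta).
\]
Finally, $\mathcal L(\beta)=\int(p_\beta-g)^2K\,dP-\int g^2K\,dP$, and truncation to $[-1,1]$ cannot increase the error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} Let $N<\infty$ and $\bar\Psi=\Psi(n/\ell^{10d},N/\ell^{10d})$. Then $n^{-1/2}\le\bar\Psi\le\ell^{5d}\Psi(n,N)$. We shall show that
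\begin{equation}\label{eq:upper}
E\int_I(\hat g-g)^2dP\le C\bar\Psi .
\end{equation}
The loss is at most $4$, so we may assume $\bar\Psi<1/2$. Choose $\Omega$ with $A^2(\Omega)=2\bar\Psi$. For $u\le\Omega$ we have $A^2(u)>\bar\Psi$, and the definition of $\bar\Psi$ forces
\begin{equation}\label{eq:below}
\ell^{5d}\left\{\frac{A(u)e^{u^2/2}}{\sqrt n}+\frac{A^2(u)e^{2u^2}}{\sqrt N}\right\}\le\bar\Psi,\qquad0\le u\le\Omega .
\end{equation}
Taking $u=\Omega$ and using $\bar\Psi<A(\Omega)$, we get $\Omega\le\sqrt\ell$.

Let $M=\lceil\ell\rceil$ and $u_i=i\Omega/M$. With the approximants of C2 and $g_0=0$, write
\begin{equation}\label{eq:tele}
g_\Omega=\sum_{i=1}^MF_i,\qquad F_i=g_{u_i}-g_{u_{i-1}}\in\cB_{u_i},\qquad\|F_i\|_\infty\le2A(u_{i-1}).
\end{equation}
Since $u_i^2\le u_{i-1}^2+2$, Lemma \ref{lem:hermite} and the triangle inequality give
\[
J_m(g_\Omega)\le C\ell^{d}\sup_{u\le\Omega}A(u)e^{mu^2/2},\qquad m=1,2.
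\]
Let $\beta$ be the coefficient vector of $\Pi g_\Omega$. Then $J_m(\beta)\le J_m(g_\Omega)$, so $\pen(\beta)\le C\bar\Psi$ by \eqref{eq:below}. Also $\|g_\Omega\|_\infty\le2$, so Lemma \ref{lem:hermite} gives
\[
\int(p_\beta-g)^2K\,dP\le2A^2(\Omega)+8/n\le C\bar\Psi .
\]
For large $n$ we have $K\ge1/2$ on $I$, and the exceptional event in Theorem \ref{thm:oracle} contributes at most $16/n$. This proves \eqref{eq:upper}.

For $N=\infty$, we use $R(n,\infty)\le R(n,n^4)$ and
\begin{equation}\label{eq:four}
\Psi(n,n^4)\le2\Psi(n,\infty).
\end{equation}
To see \eqref{eq:four}, put $x=n^{-1/2}e^{u^2/2}$. For $N=n^4$ the second entry of the minimum in \eqref{eq:Psi} is $Ax+A^2x^4$. It is at most $2Ax$ if $x\le1$. If $x>1$, the minimum equals $A^2$ for both $N=n^4$ and $N=\infty$.

\emph{Lower bound.} The minimum in \eqref{eq:Psi} equals $A^2(u)$ for $u\ge\sqrt\ell$, so the supremum may be restricted to $u\le\sqrt\ell$. Let $u_0$ be the constant of Lemma \ref{lem:comb}. For $u\le u_0$, the minimum is at most $A^{-2}(u_0)$ times its value at $u_0$. For $u_0\le u\le\sqrt\ell$, apply Lemma \ref{lem:pairs} with $\delta=\ell^{-1/2}$, and note that $(u-2\delta)^2/2\ge u^2/2-2$ and $2(u-\delta)^2\ge2u^2-4$.
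\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Part (i) follows from Theorem \ref{thm:main} and \eqref{eq:four}.

For part (ii), put $\Omega^2=\log\min(n,N^{1/4})$, so that $\Omega\ge\sqrt\ell/2$. Lemma \ref{lem:pairs} with $\delta=1$ and $u=\Omega+2$ gives $R(n,N)\ge cA^2(\Omega+2)\ge cA^2(\Omega)$.

For the upper bound, the condition on $A$ gives $A(\Omega)\ge e^{-C_1\Omega}$ for some $C_1$, whenever $\Omega\ge1$. At $u=\Omega-t$ with $0\le t\le\Omega$, we have $u^2-\Omega^2\le-t\Omega$, so the second entry in \eqref{eq:Psi} is at most $2e^{-t\Omega/2}$. This is at most $2A^2(\Omega)$ if $t\ge4C_1$. For $u\ge\Omega-4C_1$, the first entry is at most $CA^2(\Omega)$. Hence $\Psi(n,N)\le CA^2(\Omega)$. Dividing $n$ and $N$ by $\ell^{10d}$ lowers $\Omega$ by less than one when $n$ is large, so also $\bar\Psi\le CA^2(\Omega)$. Now apply \eqref{eq:upper}. If $N=\infty$, replace it by $n^4$, which leaves $\Omega$ unchanged.

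For part (iii), $\Psi(n,N)$ is within a factor of two of
\[
\sup_u\min\big\{e^{-\gamma u^2},n^{-1/2}e^{(1-\gamma)u^2/2}\big\}+\sup_u\min\big\{e^{-\gamma u^2},N^{-1/2}e^{(2-\gamma)u^2}\big\}.
\]
The first supremum is attained at $u^2=(\log n)/(1+\gamma)$ if $\gamma\le1$, and at $u=0$ otherwise. The second is attained at $u^2=(\log N)/4$ if $\gamma\le2$, and at $u=0$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
\emph{Upper bound.} Write $\Phi=\Phi(n,N)\ge n^{-1/2}$. We may assume $\Phi<1/2$, since otherwise the estimator zero suffices. Choose $\Omega$ with $A(\Omega)=2\Phi$. Then
\[
n^{-1/2}e^{v^2/2}\le\Phi\quad\text{and}\quad A(u)D(u+v)\le\Phi\qquad\text{for }0\le v\le\Omega,\ u\ge0 .
\]
In particular, $\Omega\le\sqrt\ell$ and $D\le\Phi$ on $[0,\Omega]$. Let $\delta=\ell^{-1/2}$. Since $D(\omega+s)\le e^{s\omega+s^2/2}D(\omega)$ for $\omega,s\ge0$, it follows that
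\begin{equation}\label{eq:Dbound}
n^{-1/2}e^{(\Omega+2\delta)^2/2}\le C\Phi,\qquad A(u)\sup_{0\le\omega\le\Omega+u+3\delta}D(\omega)\le C\Phi\quad(0\le u\le\Omega).
\end{equation}

With $M=\lceil\ell\rceil$ and $u_i=i\Omega/M$, let $\mathcal H$ be the set of sums $\sum_{i=1}^MF_i$ with $F_i\in\cB_{u_i}$ and $\|F_i\|_\infty\le2A(u_{i-1})$. As in \eqref{eq:tele}, $g_\Omega\in\mathcal H$. Let $\mathcal F=\{F\in\cB_{\Omega+2\delta}:\|F\|_2\le1\}$. For large $n$, Fourier inversion gives $\|F\|_\infty\le\ell^{1/4}$ on $\mathcal F$. Estimate $(gf)^*$ and $f^*$ by
\[
\hat a(\omega)=\frac{e^{\omega^2/2}}n\sum_{j=1}^nY_je^{i\omega Z_j},\qquad
\hat b(\omega)=1\big\{N^{-1/2}e^{\omega^2/2}\le B(|\omega|)\big\}\frac{e^{\omega^2/2}}N\sum_{j=1}^Ne^{i\omega Z_j},
\]
with $\hat b=f^*$ if $N=\infty$. Their mean squared errors are at most $2e^{\omega^2}/n$ and $C_0^2D^2(|\omega|)$, respectively. For $p\in\mathcal H$ and $F\in\mathcal F$, denote
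\[
G(p,F)=\int(g-p)Ff,\qquad
\hat G(p,F)=\frac1{2\pi}\int\big\{F^*(-\omega)\hat a(\omega)-(pF)^*(-\omega)\hat b(\omega)\big\}d\omega .
\]
The product $F_iF$ has spectrum in $\{|\omega|\le\Omega+u_{i-1}+3\delta\}$ and $L_2$ norm at most $2A(u_{i-1})$. By Parseval's identity and the Cauchy--Schwarz inequality, $|\hat G-G|$ is therefore bounded on $\mathcal H\times\mathcal F$ by
\[
\Delta=\bigg(\int_{|\omega|\le\Omega+2\delta}|\hat a-(gf)^*|^2\bigg)^{1/2}
+2\sum_{i=1}^MA(u_{i-1})\bigg(\int_{|\omega|\le\Omega+u_{i-1}+3\delta}|\hat b-f^*|^2\bigg)^{1/2}.
\]
By \eqref{eq:Dbound}, $(E\Delta^2)^{1/2}\le C\ell^{5/4}\Phi$.

Let $\hat p\in\mathcal H$ minimize $\sup_{F\in\mathcal F}|\hat G(p,F)|$ to within $1/n$. This criterion is continuous in the data, uniformly in $p$, so a measurable choice taking countably many values exists. Since $|G(g_\Omega,F)|\le2\ell^{1/4}\Phi$ on $\mathcal F$,
\[
\Gamma:=\sup_{F\in\mathcal F}\left|\int(\hat p-g_\Omega)Ff\right|\le4\ell^{1/4}\Phi+2\Delta+\frac1n .
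\]

It remains to pass from $\Gamma$ to the error at the origin. The function
\[
w(t)=\left\{\frac{\sin(\delta t/M)}{\delta t/M}\right\}^M
\]
belongs to $\cB_\delta$. It satisfies $|w|\le w(0)=1$ and $\|w\|_2^2\le\pi M/\delta$, and $|w(t)|\le1/n$ for $|t|\ge eM/\delta$. Put $q=(\hat p-g_\Omega)w$. Note that $|\hat p-g_\Omega|\le4M$. So if $\|q\|_\infty>4M/n$, the maximum of $|q|$ is attained at a point $t_0$ with $|t_0|\le eM/\delta$. By Bernstein's inequality, $|q|\ge\|q\|_\infty/2$ within distance $1/(4\sqrt\ell)$ of $t_0$. Since $qw\in\cB_{\Omega+2\delta}$, condition C3 then gives
\[
c\,\ell^{-(1+3m_0)/2}\|q\|_\infty^2\le\int q^2f=\int(\hat p-g_\Omega)(qw)f\le\Gamma\|qw\|_2\le C\ell^{3/4}\,\Gamma\|q\|_\infty .
\]
In either case $\|q\|_\infty\le C\ell^C\Gamma+4M/n$. The upper bound follows from $|\hat p(0)-g(0)|\le\|q\|_\infty+2\Phi$.

\emph{Lower bound.} In this part $D$ is defined with $LN$ in place of $N$. Put $v_1=\sqrt{\log(Ln)}\le\sqrt\ell+6$. For $0\le\omega\le2v_1$,
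\begin{equation}\label{eq:L}
e^{-(\omega-3)_+^2}\le e^{6\omega-\omega^2}\le CLe^{-\omega^2}.
\end{equation}
The supremum defining $\Phi_1(Ln)$ may be restricted to $v\le v_1$. For such $v$, take $f=\kappa$, $Y\in\{-1,1\}$ and $g=\pm b\cos vt$, where $b=c\min\{A(v),(Ln)^{-1/2}e^{v^2/2}\}$. Lemma \ref{lem:invisible} and \eqref{eq:L} give $\chi^2\le Cb^2e^{-(v-2)_+^2}\le1/n$. By (F4), $R_0(n,N)\ge R_0(n,\infty)\ge c\Phi_1^2(Ln)$.

Now let $N<\infty$, and consider a term $\min\{A(v),A(u)D(\omega)\}$ of $\Phi_2(LN)$, where $\omega=u+v$. We make three reductions.
\begin{itemize}
\item If $u>v$, exchanging $u$ and $v$ does not decrease the term, because $D\le1$.
\item If $v>v_1$, the term is at most $A(v_1)\le\Phi_1(Ln)$.
\item If $u\le v\le2$, the term is at most $C(LN)^{-1/2}\le C\Phi_1(Ln)$.
\end{itemize}
So we may assume $u\le v$ and $2\le v\le v_1$. Apply Lemma \ref{lem:smoothpair} with frequencies $u$ and $v-1$, and with
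\[
b=A(u)/4,\qquad a=c\min\{D(\omega),A(v)/A(u)\}.
\]
Both regression functions lie in $\cG(A)$, because this class is convex and contains $0$, $A(u)\cos ut$ and $A(v)\cos(v-1)t$. Both densities satisfy C3, because $f_i\ge\kappa/2$, $a\le B(\omega)$ and
\[
|f_i^*(s)|\le1\{|s|\le1\}+a\,1\{|s|\le\omega\}.
\]
By \eqref{eq:L}, $\chi^2\le Ca^2e^{-(\omega-3)_+^2}\le1/N$. Hence (F4) gives
\[
R_0(n,N)\ge ca^2b^2\ge c\min\{A(v),A(u)D(\omega)\}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Since $\Phi_2(\infty)=0$, we need to evaluate $\Phi_2$ only for finite $N$.

(i) Let $\omega_N=\sqrt{\log N}$ and $\omega=u+v$. A term of $\Phi_2(N)$ is at most $D(\omega)$, and also at most $\{A(\omega)B(\omega)\}^{1/2}$. For $\omega\le\omega_N-2\alpha$, the first bound is at most $e^{-\alpha\omega_N}$. For larger $\omega$, the second is at most $Ce^{-(\alpha+\alpha')\omega_N/2}$. The latter order is attained at $\omega=\omega_N$ and $v=(\alpha+\alpha')\omega_N/(2\alpha)$. Thus $\Phi_2(N)\asymp e^{-(\alpha+\alpha')\omega_N/2}$. Splitting at $v=\sqrt\ell-2\alpha$ gives $\Phi_1(n)\asymp e^{-\alpha\sqrt\ell}$ in the same way. Multiplying the sample sizes by $L$ changes $\sqrt\ell$ and $\omega_N$ by at most $6$, so the two bounds in Theorem \ref{thm:smooth} agree up to logarithms.

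Only terms with $u+v\le2\sqrt\ell+12$ can exceed $\Phi_1$ in either bound. On that range $(1+\omega)^{-s}\ge c\ell^{-s/2}$, which proves the last assertion of (i).

(ii) Clearly $\Phi_1^2(n)=n^{-\gamma/(1+\gamma)}$. Measuring frequencies in units of $\sqrt{\log N}$, we have $\Phi_2^2(N)=N^{-\mu}$ with
\[
\mu=\min_{0\le v\le\omega}\max\big\{\gamma v^2,\ \gamma(\omega-v)^2+\eta(\omega)\big\},\qquad\eta(\omega)=\max\{\gamma'\omega^2,1-\omega^2\}.
\]
If $\omega^2\le1/(1+\gamma)$, the minimum over $v$ is $1-\omega^2$, which decreases in $\omega$. For larger $\omega$ it is $\{\gamma\omega^2+\eta(\omega)\}^2/(4\gamma\omega^2)$. This increases in $\omega$ for $\omega^2\ge1/(1+\gamma')$, and equals $\{(\gamma-1)\omega+1/\omega\}^2/(4\gamma)$ in the intermediate range. The overall minimum is therefore at $\omega^2=1/(\gamma-1)$ if $\gamma-1\ge1+\gamma'$, and at $\omega^2=1/(1+\gamma')$ otherwise. This gives the stated values of $\mu$. Finally, $L=n^{o(1)}$.
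\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Apply Lemma \ref{lem:smoothpair} with $u=1+\sqrt\ell/3$, $v=2u$, $b=e^{-2\alpha u}/4$ and a small constant $a$. Then $\chi^2\le1/n$. The model $(f_1,g_1)$ is in the class with $(A,B)=(e^{-2\alpha u},1)$. The model $(f_2,g_2)$ is in the class with $(A,B)=(e^{-\alpha u},e^{-\alpha\omega})$, since $b\le e^{-\alpha u}/4$ and $ab/2\le e^{-\alpha v}/16$. By (F4), one of the two risks is at least $ca^2b^2\ge ce^{-4\alpha\sqrt\ell/3}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:closed}, \eqref{eq:unbiased} and \eqref{eq:fourier}]
Let $\lambda>0$. Completing the square shows that $K$ times the $N(z,\lambda I_d)$ density equals $r^{d/2}e^{-r|z|^2/2h^2}$ times the $N(rz,r\lambda I_d)$ density. This gives \eqref{eq:closed}. For $\lambda>0$, formula \eqref{eq:fourier} is Fourier inversion. The transform $(pK)^*(\omega)$ is a polynomial times $e^{-h^2|\omega|^2/2}$. Hence the right sides of \eqref{eq:closed} and \eqref{eq:fourier} are both analytic in $\lambda>-h^2$, and they agree on that whole range. Finally, put $\lambda=-1$ and $z=X+U$ in \eqref{eq:fourier}. Since $Ee^{-i\omega^TU}=e^{-|\omega|^2/2}$, Fubini's theorem yields \eqref{eq:unbiased}.
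\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Achieser, N.I., 1956. Theory of Approximation. Ungar, New York.

Butucea, C., Taupin, M.-L., 2008. New M-estimators in semi-parametric regression with errors in variables. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques 44, 393--421.

Butucea, C., Tsybakov, A.B., 2008. Sharp optimality in density deconvolution with dominating bias, I and II. Theory of Probability and Its Applications 52, 24--39 and 237--249.

Carroll, R.J., Maca, J.D., Ruppert, D., 1999. Nonparametric regression in the presence of measurement error. Biometrika 86, 541--554.

Cheng, C.-L., Schneeweiss, H., 1998. Polynomial regression with errors in the variables. Journal of the Royal Statistical Society, Series B 60, 189--199.

Comte, F., Taupin, M.-L., 2007. Adaptive estimation in a nonparametric regression model with errors-in-variables. Statistica Sinica 17, 1065--1090. Preprint version: arXiv:math/0511111.

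Cook, J.R., Stefanski, L.A., 1994. Simulation-extrapolation estimation in parametric measurement error models. Journal of the American Statistical Association 89, 1314--1328.

Delaigle, A., Fan, J., Carroll, R.J., 2009. A design-adaptive local polynomial estimator for the errors-in-variables problem. Journal of the American Statistical Association 104, 348--359.

Efromovich, S., Koltchinskii, V., 2001. On inverse problems with unknown operators. IEEE Transactions on Information Theory 47, 2876--2894.

Fan, J., 1991. On the optimal rates of convergence for nonparametric deconvolution problems. Annals of Statistics 19, 1257--1272.

Fan, J., Truong, Y.K., 1993. Nonparametric regression with errors in variables. Annals of Statistics 21, 1900--1925.

Guha Niyogi, P., Dey, P., 2026. Nonparametric regression with measurement error in Banach spaces. arXiv:2609.14844.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A., Walk, H., 2002. A Distribution-Free Theory of Nonparametric Regression. Springer, New York.

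Hoffmann, M., Reiss, M., 2008. Nonlinear estimation for linear inverse problems with error in the operator. Annals of Statistics 36, 310--336.

Lafferty, J., Wasserman, L., 2007. Statistical analysis of semi-supervised regression. Advances in Neural Information Processing Systems 20.

Loustau, S., 2013. Inverse statistical learning. Electronic Journal of Statistics 7, 2065--2097.

Nakamura, T., 1990. Corrected score function for errors-in-variables models: methodology and application to generalized linear models. Biometrika 77, 127--137.

Nikol'skii, S.M., 1975. Approximation of Functions of Several Variables and Imbedding Theorems. Springer, Berlin.

Pinelis, I., 1994. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability 22, 1679--1706.

Song, W., Ayub, K., Shi, J., 2021. Extrapolation estimation for nonparametric regression with measurement error. arXiv:2107.12586.

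Staudenmayer, J., Ruppert, D., 2004. Local polynomial regression and simulation-extrapolation. Journal of the Royal Statistical Society, Series B 66, 17--30.

Stefanski, L.A., 1989. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Communications in Statistics, Theory and Methods 18, 4335--4358.

Stefanski, L.A., Cook, J.R., 1995. Simulation-extrapolation: the measurement error jackknife. Journal of the American Statistical Association 90, 1247--1256.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Zhou, S., Pati, D., Wang, T., Yang, Y., Carroll, R.J., 2019. Gaussian processes with errors in variables: theory and computation. arXiv:1910.06235.

\endgroup
\end{document}
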